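\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Regret Analysis of Cooperative Bandit Learning\\
in Directed Networks with Arm-Access Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that face the same uncertain choices can learn faster by pooling their
observations, even if their links are one-way and each agent can try only some
of the choices. Makridis and Charalambous proposed the consensus-based algorithm
A2C-UCB for this setting, with a logarithmic bound on the regret of each agent.
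We give a short, self-contained proof of that bound, valid for every horizon and
every exploration parameter $\alpha>1$, with an explicit additive constant that
depends only on the network. The proof rests on one observation. After a
deterministic initial period, either the exploration bonus is at least one, and
the confidence bound is trivial, or the estimated sample size is so large that
the bonus covers the consensus error. The only external tools are the
Perron--Frobenius theorem and Hoeffding's inequality. Our network constant is
exponential in a mixing parameter, and a two-armed example on the complete graph
shows that this cannot be avoided.
\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, multi-agent learning, directed
graphs, ratio consensus, regret analysis

\section{Introduction}\label{sec:introduction}

In a multi-armed bandit problem, an agent chooses again and again among finitely
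many actions, called \emph{arms}, whose mean rewards it can learn only by trying
them. Its performance is measured by the \emph{regret}, the reward lost by not
always choosing a best arm. For a single agent, logarithmic growth of the regret
is in general the best possible \cite{lai}. It is achieved by upper confidence
bound (UCB) rules, which add an exploration bonus to each empirical mean
\cite{auer}.

When several agents share the same arms, they can combine their statistics over
a network. For undirected graphs, Landgren, Srivastava and Leonard
\cite{landgren16,landgren21} do so by running consensus, and Mart\'inez-Rubio,
Kanade and Rebeschini \cite{martinez} by accelerated consensus with delayed
estimates. Directed graphs are treated by Zhu \emph{et al.} \cite{zhu}, and
agents restricted to their own subsets of arms by Yang \emph{et al.}
\cite{yang}.

Makridis and Charalambous \cite{mc} combine directed communication with
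restricted access. Their algorithm, A2C-UCB, builds its index from ratio
consensus, also known as push-sum \cite{kempe}. In the notation recalled below,
their main result \cite[Theorem~1]{mc} states that, for $\alpha>1$,
\begin{equation}\label{eq:target}
\E[R_i(T)]\le\sum_{k\in\mathcal K_i\setminus\{k_i^\star\}}
\left(\frac{16\alpha\log\big(T\hat g_i^k(T)\big)}{\Delta_i^k}
+4c_P+\Delta_i^k\right)+2T^{1-\alpha},
\end{equation}
where $c_P$ is a constant that depends only on the network. Their argument, the
only one we know of, passes through four lemmas. It compares each local estimate
with an auxiliary network-weighted mean, and carries the resulting error through
the confidence bound and the count of suboptimal pulls.

This paper proves \eqref{eq:target} without the auxiliary mean and without that
error term. No result of \cite{mc} is used. The contributions are the following.
\begin{itemize}
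\item We show that, after a deterministic time, the bonus of A2C-UCB already
covers the consensus error. This gives a confidence bound with no network term
(Lemma~\ref{lem:confidence}).
\item We deduce \eqref{eq:target} by the single-agent counting argument
(Theorem~\ref{thm:regret}). The bound comes out slightly stronger: the network
constant is paid once instead of once per arm, and the term $2T^{1-\alpha}$ is
absent.
\item We show that $c_P$ has to be large. The analysis in \cite{mc} allows any
sufficiently large network constant, and we prove \eqref{eq:target} with such a
constant. It also allows a value below $4$ on the complete graph, and with that
value \eqref{eq:target} is false (Section~\ref{sec:example}).
\end{itemize}

The closest earlier analysis is that of \cite{landgren21}, for a different index
on undirected graphs. It contains the bounded tracking error for pull counts,
whose directed version is \cite[Lemma~1]{mc}, and the idea of discarding the
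rounds before a slowly growing function of time exceeds a network constant. Its
concentration step uses a moment generating function for weighted sums and a
peeling argument, and we need neither. Instead we leave a small slack around the
mean, so that Hoeffding's bound can be summed over all sample sizes. This device
is standard \cite[Chapter~8]{ls}. The final count follows \cite{auer}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Mathematical Notation}
Subscripts refer to agents and superscripts to arms, and $\one$ is the all-ones
vector. We write $\log x$ for $\max\{0,\ln x\}$. This matters only in early
rounds, where the argument of the logarithm in the index of \cite{mc} can be
below one, which would leave the index undefined.

\subsection{Network Model}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of a digraph. An
agent $j$ with out-degree $d_j^{\mathrm{out}}$ sets
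$p_{ij}=1/(1+d_j^{\mathrm{out}})$ if $i=j$ or $i$ is an out-neighbor of $j$, and
$p_{ij}=0$ otherwise. The matrix $P=[p_{ij}]$ is column-stochastic and has a
positive diagonal.

\begin{assumption}\label{ass:graph}
Every agent can be reached from every other agent along a directed path.
\end{assumption}

The matrix $P$ is then primitive. By the Perron--Frobenius theorem
\cite[Chapter~8]{hj}, there is a positive vector $\phi$ with $\one^\top\phi=1$
such that $P^m\to\phi\one^\top$ geometrically fast. We can therefore define the
normalized weights and their total deviation from one,
\begin{equation}\label{eq:kappa}
w_{ij}(m):=\frac{(P^m)_{ij}}{\phi_i},\qquad
\kappa:=\max_{i\in\mathcal V}\sum_{m\ge0}\sum_{j\in\mathcal V}|w_{ij}(m)-1|<\infty .
\end{equation}
The terms with $m=0$ add up to $1/\phi_i+N-2$, so $\kappa\ge1/\phi_i\ge1$ for
every $i$.

\subsection{Problem Formulation}
There are finitely many arms. Agent $i$ has access to a nonempty set
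$\mathcal K_i$ of them, and arm $k$ is accessible to $g^k\ge1$ agents. In each
round $t\ge1$, agent $i$ pulls an arm $a_i(t)\in\mathcal K_i$ and receives a
reward $r_i(t)$. Let $\gamma_i^k(t)$ be $1$ if $a_i(t)=k$ and $0$ otherwise.

\begin{assumption}\label{ass:rewards}
Each pull of arm $k$ returns a fresh independent sample from a fixed
distribution on $[0,1]$ with mean $\mu^k$.
\end{assumption}

Let $k_i^\star$ be an arm of largest mean in $\mathcal K_i$. The gaps and the
regret of agent $i$ are
\[
\Delta_i^k:=\mu^{k_i^\star}-\mu^k,\qquad
R_i(T):=\sum_{t=1}^T\Delta_i^{a_i(t)} .
\]

Order the pulls of arm $k$ in the whole network by round, and within a round by
agent. The actions of a round are chosen before its rewards are drawn. Hence we
may assume that the $m$-th pull returns $X_m^k$, where $X_1^k,X_2^k,\dots$ is an
i.i.d.\ sequence drawn in advance (the reward-stack model
\cite[Section~4.6]{ls}). Put $M_n^k:=\sum_{m=1}^n(X_m^k-\mu^k)$. For
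deterministic $n\ge1$ and $x>0$, Hoeffding's inequality \cite{hoeffding} states
that
\begin{equation}\label{eq:hoeffding}
\Prob\big[\,|M_n^k|>x\,\big]\le2\exp(-2x^2/n).
\end{equation}

\section{The A2C-UCB Algorithm}\label{sec:algorithm}

We recall the algorithm of \cite{mc}. For every arm $k$, accessible or not,
agent $i$ runs
\begin{equation}\label{eq:updates}
\begin{aligned}
\hat s_i^k(t+1)&=\sum_{j\in\mathcal V}p_{ij}\hat s_j^k(t)+\gamma_i^k(t)r_i(t),
&\qquad \hat u_i^k(t+1)&=\sum_{j\in\mathcal V}p_{ij}\hat u_j^k(t),\\
\hat n_i^k(t+1)&=\sum_{j\in\mathcal V}p_{ij}\hat n_j^k(t)+\gamma_i^k(t),
&\qquad \hat y_i(t+1)&=\sum_{j\in\mathcal V}p_{ij}\hat y_j(t).
\end{aligned}
\end{equation}
Initially $\hat s_i^k(0)=\hat n_i^k(0)=0$ and $\hat y_i(0)=1$, while
$\hat u_i^k(0)$ is $1$ if $k\in\mathcal K_i$ and $0$ otherwise. Nothing is
pulled at time $0$. The agent estimates the mean of the arm, its number of pulls
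in the network, and $g^k$ by
\[
\hat\mu_i^k(t)=\frac{\hat s_i^k(t)}{\max\{\hat n_i^k(t),1\}},\qquad
\hat\nu_i^k(t)=\frac{N\hat n_i^k(t)}{\hat y_i(t)},\qquad
\hat g_i^k(t)=\frac{N\hat u_i^k(t)}{\hat y_i(t)} .
\]
Note that $\hat\mu_i^k(t)\in[0,1]$, and that $\hat g_i^k(t)$ is deterministic
and at most $N$. In round $t$ the agent pulls an arm $k\in\mathcal K_i$ that
maximizes
\[
Q_i^k(t):=\hat\mu_i^k(t)+B_i^k(t),\qquad
B_i^k(t):=\sqrt{\frac{\alpha\log\big(t\hat g_i^k(t)\big)}{\hat\nu_i^k(t)}},
\]
where $\alpha>1$. As usual, $B_i^k(t)=\infty$ if $\hat\nu_i^k(t)=0$, and ties
are broken by any rule based on the past.

\section{Analysis}\label{sec:analysis}

We concede all rounds up to the time
\begin{equation}\label{eq:t0}
t_0:=100\,\kappa\,e^{21\kappa/\alpha}.
\end{equation}
Fix an agent $i$ and an arm $k\in\mathcal K_i$. We drop these two indices where
no confusion can arise. Let $n(t)$ be the number of pulls of arm $k$ by all
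agents before round $t$, and set
\[
\tilde n(t):=\frac{\hat n(t)}{\phi_i},\qquad
\ell(t):=\alpha\,\frac{\hat y(t)}{N\phi_i}\,\log\big(t\hat g(t)\big),\qquad
L(t):=\log(tg).
\]
In these terms the bonus is $B(t)=\sqrt{\ell(t)/\tilde n(t)}$.

\subsection{Consensus Tracking}

The first lemma is deterministic. It is the only place where the recursions
\eqref{eq:updates} are analyzed.

\begin{lemma}[Tracking]\label{lem:tracking}
For every $t\ge t_0$,
\begin{gather}
|\tilde n(t)-n(t)|\le\kappa,\qquad
\left|\frac{\hat s(t)-\mu\hat n(t)}{\phi_i}-M_{n(t)}\right|\le\kappa,
\label{eq:track}\\
\log\big(t\hat g(t)\big)\ge0.99\,L(t),\qquad
20\kappa\le0.98\,\alpha L(t)\le\ell(t)\le1.03\,\alpha L(t).
\label{eq:level}
\end{gather}
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:updates} gives
$\tilde n(t)=\sum_{\tau=1}^{t-1}\sum_j w_{ij}(t-1-\tau)\,\gamma_j^k(\tau)$.
Replacing every weight by $1$ turns this sum into $n(t)$, and changes it by at
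most $\kappa$. The same argument with
$\gamma_j^k(\tau)(r_j(\tau)-\mu)\in[-1,1]$ in place of $\gamma_j^k(\tau)$
completes \eqref{eq:track}.

Since $w_{ij}(m+1)=\sum_l w_{il}(m)p_{lj}$ is a convex combination,
$\max_j|w_{ij}(m)-1|$ is nonincreasing in $m$. Its sum over $m$ is at most
$\kappa$, so its value at $m=t$ is at most $\kappa/t\le0.01$. Both
$\hat y(t)/(N\phi_i)$ and $\hat u(t)/(g\phi_i)$ are averages of weights
$w_{ij}(t)$, and so lie in $[0.99,1.01]$. The second divided by the first is
$\hat g(t)/g$, whence $|\ln(\hat g(t)/g)|\le0.03$. As $L(t)\ge\log100>4$, the
ratio $\log(t\hat g(t))/L(t)$ also lies in $[0.99,1.01]$. Together with
$\alpha L(t)\ge21\kappa$, this gives \eqref{eq:level}.
\end{proof}

\subsection{The A2C-UCB Confidence Radius}

Next we show that the bonus covers the sampling error and the consensus error
together.

\begin{lemma}[Confidence bound]\label{lem:confidence}
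For every $t\ge t_0$ and $\epsilon\in(0,1]$,
\[
\Prob\big[\,|\hat\mu(t)-\mu|>B(t)+\epsilon\,\big]\le\epsilon^{-2}\,t^{-3/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hoeffding} and a union bound, the event
\begin{equation}\label{eq:event}
|M_n|\le\epsilon n+\sqrt{\tfrac34\,n\log t}\qquad\text{for all }n\ge0
\end{equation}
fails with probability at most
$2t^{-3/2}\sum_{n\ge1}e^{-2n\epsilon^2}\le\epsilon^{-2}t^{-3/2}$. We show that
\eqref{eq:event} implies $|\hat\mu-\mu|\le B+\epsilon$, omitting the argument
$t$.

If $B\ge1$, this holds because $\hat\mu,\mu\in[0,1]$. If $B<1$, then
$\kappa/\tilde n=\kappa B^2/\ell\le B/20$ by \eqref{eq:level}. In particular
$\hat n=\phi_i\tilde n\ge20\kappa\phi_i>1$, so that $\hat\mu=\hat s/\hat n$.
Moreover $n(t)\le\tilde n+\kappa\le1.05\,\tilde n$. Now \eqref{eq:track} and
\eqref{eq:event} yield
\[
|\hat\mu-\mu|\le\frac{|M_{n(t)}|+\kappa}{\tilde n}
\le\epsilon+\frac{2\kappa}{\tilde n}
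+\sqrt{\frac{\frac34\cdot1.05\,\log t}{\tilde n}}
\le\epsilon+0.1B+0.9B,
\]
where the last step uses $\log t\le\ell/0.98$ and
$\frac34\cdot1.05/0.98<0.9^2$.
\end{proof}

\subsection{Regret Analysis}

It remains to count the suboptimal pulls.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{ass:graph} and~\ref{ass:rewards} hold, and let the agents
run A2C-UCB with $\alpha>1$. Then, for every agent $i$ and every $T\ge1$,
\begin{equation}\label{eq:main}
\E[R_i(T)]\le t_0+\sum_{k\in\mathcal K_i:\ \Delta_i^k>0}
\left(\frac{15\alpha\log\big(T\hat g_i^k(T)\big)}{\Delta_i^k}+\Delta_i^k\right).
\end{equation}
In particular $\E[R_i(T)]=O(\log T)$, and \eqref{eq:target} holds with
$c_P=25\kappa e^{21\kappa}$, which depends only on $P$, or with any larger
constant.
\end{theorem}

\begin{proof}
The rounds $t\le t_0$ cost at most $t_0$, so let $T>t_0$. Fix an arm $k$ with
$\Delta:=\Delta_i^k>0$, and put $\epsilon=\Delta/6$. Call a round $t\in(t_0,T]$
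\emph{good} if $|\hat\mu_i^a(t)-\mu^a|\le B_i^a(t)+\epsilon$ for both $a=k$ and
$a=k_i^\star$. By Lemma~\ref{lem:confidence}, the expected number of other
rounds in $(t_0,T]$ is at most
\[
\frac{72}{\Delta^2}\sum_{t>100}t^{-3/2}\le\frac{72}{5\Delta^2}
\le\frac{4\alpha L(T)}{\Delta^2}.
\]
If agent $i$ pulls $k$ in a good round $t$, then
\[
\mu^{k_i^\star}-\epsilon\le Q_i^{k_i^\star}(t)\le Q_i^k(t)
\le\mu^k+2B_i^k(t)+\epsilon .
\]
Thus $B_i^k(t)\ge\Delta/3$, and Lemma~\ref{lem:tracking} gives
\[
n(t)\le\tilde n(t)+\kappa\le\frac{9\ell(t)}{\Delta^2}+\frac{\ell(t)}{20}
\le\frac{10\alpha L(T)}{\Delta^2}.
\]
Each such pull increases the nonnegative integer $n(t)$, so there are at most
$1+10\alpha L(T)/\Delta^2$ of them. The expected number of pulls of $k$ by agent
$i$ in $(t_0,T]$ is therefore at most $1+14\alpha L(T)/\Delta^2$, which by
\eqref{eq:level} is at most $1+15\alpha\log(T\hat g_i^k(T))/\Delta^2$.
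Multiplying by $\Delta$ and adding over the arms proves \eqref{eq:main}.

If no arm has a positive gap, then $R_i(T)=0$. Otherwise \eqref{eq:target}
follows from \eqref{eq:main} and $t_0\le4c_P$.
\end{proof}

\begin{remark}
This route also avoids four steps of \cite{mc} that are not justified as
written. Lemma~2 there uses Lemma~1 to compare $\hat s_i^k$ with a
$\phi$-weighted average of the local totals, although Lemma~1 compares it with
$\phi_i$ times their sum. Lemma~3 applies Hoeffding's inequality at a sample
size that depends on the rewards. Lemma~4 assumes that the optimal arm has the
largest estimated count. Finally, the failure event in the proof of the theorem
contributes $2T^{2-\alpha}$, not $2T^{1-\alpha}$.
\end{remark}

\section{An Example: The Size of the Network Constant}\label{sec:example}

This section is not needed for Theorem~\ref{thm:regret}. It shows that the
exponential in \eqref{eq:t0} is a property of the algorithm.

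Take the complete digraph on $N=4q$ agents, where $q\ge3$ is an integer. Then
$P=\one\one^\top/N$ and $\kappa=2(N-1)$. Arm~1 has Bernoulli rewards with mean
$3/4$ and is accessible only to agent~1. Arm~2 always pays $1/2$ and is
accessible to everyone.

\begin{proposition}\label{prop:example}
In this example, $\E[R_1(T)]\ge(T-N)/16$ for
$T=\lfloor e^{N/(64\alpha)}\rfloor$.
\end{proposition}

\begin{proof}
For $t\ge1$ we have $\hat y_1(t)=1$, $\hat g_1^1(t)=1$ and $\hat g_1^2(t)=N$. In
$\hat s_1^k(t)$ and $\hat n_1^k(t)$, the pull made by agent~1 in round $t-1$ has
weight $1$, the other pulls of that round have weight $0$, and all earlier pulls
have weight $1/N$. For $t\ge4$ this gives $\hat n_1^2(t)\ge2(N-1)/N\ge1$, so
$\hat\mu_1^2(t)=1/2$ and $Q_1^2(t)>1/2$.

Consider the event $X_q^1=0$, which has probability $1/4$. Suppose that, on this
event, arm~1 is pulled for the $(q+1)$-th time in a round $t\le T$. Then
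$t\ge4$. Of its $q$ earlier pulls only the last can have weight $1$, and that
pull paid $0$. Hence $\hat\mu_1^1(t)\le\hat s_1^1(t)\le q/N=1/4$ and
$\hat\nu_1^1(t)\ge q$, so
\[
Q_1^1(t)\le\frac14+\sqrt{\frac{\alpha\log T}{q}}\le\frac12<Q_1^2(t),
\]
a contradiction. On this event, then, agent~1 pulls arm~2 at least $T-q$ times,
and each of these pulls costs $1/4$.
\end{proof}

For this horizon, the right-hand side of \eqref{eq:target} is at most
$N+64\alpha\log N+4c_P+3$. So, for fixed $\alpha$, any $c_P$ for which
\eqref{eq:target} holds on complete graphs grows exponentially in $N$, and hence
in $\kappa$.

\begin{remark}
The proof of \cite[Lemma~1]{mc} takes
$c_P=\sigma\|I-\phi\one^\top\|_\infty/(1-\rho)$, where $\sigma>0$ and
$\rho\in(0,1)$ are any constants with
$\|P^tx\|_\infty\le\sigma\rho^t\|x\|_\infty$ whenever $\one^\top x=0$. Since
$\sigma$ may be enlarged freely, Theorem~\ref{thm:regret} proves
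\eqref{eq:target} with a constant of this form. However, not every admissible
choice works. On the complete graph one may take $\sigma=1$ and $\rho=1/2$,
which gives $c_P<4$. For $\alpha=2$ and $N=2048$, the right-hand side of
\eqref{eq:target} is then below $3100$, whereas Proposition~\ref{prop:example}
gives an expected regret above $5\cdot10^5$.
\end{remark}

\section{Conclusions and Future Work}

We derived the regret bound for A2C-UCB from one deterministic tracking
estimate, one application of Hoeffding's inequality, and the classical UCB
count. The cost of the network is an initial period, whose length must in
general be exponential in $\kappa$. In our example the delay comes from the
denominator $\max\{\hat n_i^k(t),1\}$, which pushes the estimate of a rarely
pulled arm toward zero. It would be useful to find a variant of the estimator
that needs no further knowledge of the graph and has an additive constant
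polynomial in $\kappa$.

\end{document}
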